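# On the number of observations to record when estimating a fat-tailed density under Hellinger loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stream of $N$ independent observations with density $f$ on $\mathbb R$ goes through a filter that the statistician may reset at any time. At most $n$ observations are recorded, along with their arrival times, and the others are lost. We determine the minimax Hellinger risk, up to constants and for all $2\le n\le N$, on the classes of Sart (2024) with large enough radii. In these classes, $\sqrt f$ has Besov smoothness $\alpha>(1/p-1/2)_+$ and $f$ obeys a polynomial tail condition. The optimal rate for the complete sample remains attainable with $N^\rho$ records for some $\rho<1$. Below an explicit tail threshold, and for a long enough stream, the rate in $n$ is that of the compact case. Among quota designs, a polynomial gain requires polynomially many random strata. When $f$ is also unimodal and $\alpha>1$, we again find the optimal rate and reach it with $O(\log n)$ deterministic strata.

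**MSC2020 subject classifications:** 62G07, 62C20, 62L05.

**Keywords and phrases:** Besov classes, Hellinger loss, minimax lower bounds, quota sampling, unimodality.

**Contents**

1. Introduction
2. Minimax rates under smoothness and recording constraints
3. Adding a shape constraint
4. Proofs

## 1. Introduction

Let $X_1,\dots,X_N$ be independent real random variables with common density $f$. We measure the error of an estimator $\hat f$ by

$$h^2(f,\hat f)=\frac12\int\Big(\sqrt f-\sqrt{\hat f}\Big)^2 .$$

When $\sqrt f$ is $\alpha$-smooth and compactly supported, the optimal rate is $N^{-2\alpha/(2\alpha+1)}$, see [Bir06]. Sart [Sar24] showed that this rate is lost as soon as polynomial tails are allowed, however light. He computed the slower rate $N^{-\gamma_0}$ that replaces it, and proved that unimodality recovers part of the loss when $\alpha>1$.

These rates cannot be improved as functions of $N$. The errors responsible for them, however, occur in regions that receive very few observations. This suggests that most of the sample is superfluous. Our aim is to find how much of it can be discarded without being seen.

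We suppose that the statistician chooses a set $B_i$ before $X_i$ arrives. The observation is recorded if it falls in $B_i$ and is lost otherwise. The choice may be random and may depend on all the previous records, but there may be at most $n$ records in total. The case $n=N$ is the problem of [Sar24].

Allocating a sample unevenly between strata is an old idea [Ney34], and so is estimation from biased samples [Var85]. The closest result we know for smooth densities is [Efr04], in whose setting a sampling bias changes the minimax constant but not the rate. Likewise, sequential designs do not improve regression rates on Hölder classes [CWN05]. Sampling conditionally on chosen sets has been studied for discrete distributions, mainly for testing [CRS15, CFGM16]. Budgeted sampling from biased sources is considered in [HSK26] for the estimation of means. The coresets of [TLR21] also reduce a sample without damaging density estimation rates, but they are selected after the whole sample has been seen. These works do not address the effect of the tails on the Hellinger risk.

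First, we show that the minimax risk on the smoothness classes of [Sar24], with tail index $\theta>0$ and large enough radii, is of order

$$\varepsilon_{0,n}+N^{-\gamma_0},$$

where $\varepsilon_{0,n}$ is explicit and polynomially smaller than $n^{-\gamma_0}$. It equals $n^{-2\alpha/(2\alpha+1)}$ precisely when $\theta$ is below a threshold $\theta_*$. The lower bound covers all randomized sequential designs, and the logarithmic factors at $\theta=\theta_*$ are exact.

Second, we study quota designs, in which $k$ sets are fixed in advance and the first few arrivals in each are recorded. Their minimax risk has one more term, namely $(nk^{1/\theta-1})^{-\gamma_0}$. The sets have to be random: with deterministic ones, the rate is never better than the one obtained from the first $n$ observations.

Finally, we solve the sequential problem for unimodal densities when $\alpha>1$. The threshold $\theta_*$ is the same and the rate above it is faster. The shape constraint also simplifies the design, since $O(\log n)$ deterministic sets are then enough.

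Sections 2 and 3 contain the statements and Section 4 the proofs. We always assume $2\le n\le N$. We write $P$ for the law of $X_1$, $\|\cdot\|$ for the $\mathbb L^2$ norm and $\|\cdot\|_{p,\infty}$ for the weak $\ell^p$ quasi-norm (the sup norm if $p=\infty$). The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the wavelet basis and on the parameters $p,\alpha,\theta,R,M$ of the class.

## 2. Minimax rates under smoothness and recording constraints

### 2.1. Classes of densities

We use the same bi-orthogonal basis [CDF92] as [Sar24]. The wavelet $\psi$ is bounded, compactly supported and orthogonal to the polynomials of degree less than an integer $\tau$. The dual functions $\bar\phi,\bar\psi$ are compactly supported and Lipschitz. With the usual $\mathbb L^2$ normalization, the $\bar\phi_{0,l}$ and $\bar\psi_{j,l}$, $j\ge0$, $l\in\mathbb Z$, form a Riesz basis. The coefficient of a function $g$ on $\bar\psi_{j,l}$ is $\beta_{j,l}(g)=\int g\psi_{j,l}$.

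Throughout the paper,

$$p\in(0,\infty],\qquad (1/p-1/2)_+<\alpha<\tau,\qquad \theta\in(0,p/2]\cap(0,1),\qquad R>0,\quad M\ge1. \tag{2.1}$$

Let $F_{j,l}(f)$ be the integral of $f$ over $[2^{-j}(l-1/2),2^{-j}(l+1/2)]$. We denote by $\mathscr S$ the set of densities such that, for all $j\ge0$,

$$\|\beta_{j,\cdot}(\sqrt f)\|_{p,\infty}\le R\,2^{-j(\alpha+1/2-1/p)},\qquad \|F_{j,\cdot}(f)\|_{\theta,\infty}^\theta\le M2^{j(1-\theta)}. \tag{2.2}$$

When $p=2$, the first quasi-norm is replaced by the $\ell^2$ norm. The second condition allows tails of order $|x|^{-1/\theta}$, but does not say where the mass is located.

This is the class $\mathscr S^\alpha_{p,\theta}(R,M)$ of [Sar24], except that we do not require $\sqrt f$ to be integrable. The difference is immaterial, as our lower bounds use compactly supported densities.

### 2.2. Designs

Let $\xi$ be a random element, independent of the data, whose law is chosen by the statistician. A *design* selects at each time $i$ a Borel set $B_i$, as a measurable function of $\xi,Y_1,\dots,Y_{i-1}$. It then observes

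$$Y_i=X_i\ \text{ if }X_i\in B_i,\qquad Y_i=\partial\ \text{ otherwise},$$

where $\partial$ is a blank symbol. The $Y_i\neq\partial$ are the *records*, and there must be at most $n$ of them. Accepting $X_i$ with a probability that depends on its value is a special case, obtained by including uniform variables in $\xi$.

An estimator is a density built from $\xi,Y_1,\dots,Y_N$. In particular, it may use the arrival times of the records. We set

$$\mathcal R_{n,N}(\mathscr F)=\inf_{\text{design},\,\hat f}\ \sup_{f\in\mathscr F}\mathbb E\big[h^2(f,\hat f)\big].$$

In a *quota design*, $\xi$ determines finitely many Borel sets $A_r$, the *strata*, and positive integers $m_r$, the *quotas*, with $\sum_r m_r\le n$. The strata may overlap. The stratum $A_r$ is open at time $i$ if fewer than $m_r$ of $X_1,\dots,X_{i-1}$ lie in it, and $B_i$ is the union of the open strata. We write $\mathcal R^{(k)}_{n,N}(\mathscr F)$ when the infimum is restricted to quota designs with at most $k$ strata.

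### 2.3. Minimax risk

We put

$$a=\frac{2\alpha}{2\alpha+1},\qquad b=1-\frac{2}{p(2\alpha+1)},\qquad s=\frac1\theta-1,\qquad \theta_*=\frac{2\alpha}{4\alpha+1-2/p}.$$

The exponent obtained in [Sar24] for a complete sample is

$$\gamma_0=\frac{as}{b+s}=\frac{2\alpha(1-\theta)}{2\alpha+1-2\theta/p}.$$

We define

$$\varepsilon_{0,n}=\begin{cases}n^{-a}&\text{if }\theta<\theta_*,\\ n^{-a}(\log n)^{1+a}&\text{if }\theta=\theta_*,\ p\ne2,\\ n^{-a}(\log n)^{2a}&\text{if }\theta=\theta_*,\ p=2,\\ n^{-\gamma_0/(1-\gamma_0)}&\text{if }\theta>\theta_*.\end{cases}$$

**Theorem 2.1.** *Under (2.1), for all $2\le n\le N$ and $k\ge1$,*

$$\mathcal R^{(k)}_{n,N}(\mathscr S)\lesssim\varepsilon_{0,n}+N^{-\gamma_0}+(nk^s)^{-\gamma_0}.$$

*In particular, taking $k=n$ gives $\mathcal R_{n,N}(\mathscr S)\lesssim\varepsilon_{0,n}+N^{-\gamma_0}$.*

No sequential rule can do better:

**Theorem 2.2.** *Under (2.1), there are $R_0,M_0$, depending only on $p,\alpha,\theta$ and the basis, such that for all $R\ge R_0$, $M\ge M_0$ and $2\le n\le N$,*

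$$\mathcal R_{n,N}(\mathscr S)\gtrsim\varepsilon_{0,n}+N^{-\gamma_0}.$$

The smallest number of records that preserves the rate $N^{-\gamma_0}$ of the complete sample is therefore of order

$$N^{\gamma_0/a}\ \text{ if }\theta<\theta_*,\qquad N^{1-\gamma_0}\ \text{ if }\theta>\theta_*.$$

Both exponents are less than one. They agree at $\theta=\theta_*$, where a logarithmic factor is needed. This saving is due to the tails: the lower bound $n^{-a}$ already holds for densities supported in $[-4,4]$, so that the compact case requires $n\asymp N$.

The threshold has a simple interpretation. A region of length $L$ on which $f\approx L^{-1-s}$ has mass $L^{-s}$. If it holds $\nu$ records, the error made there is about $\min\{L^{-s},L^{b-sa}\nu^{-a}\}$. Direct sampling imposes $\nu\approx nL^{-s}$, whereas a design can raise $\nu$ to the order of $n$. The hardest region is then decided by the sign of $b-sa$, which is that of $\theta-\theta_*$.

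The term involving $k$ in Theorem 2.1 is also sharp.

**Theorem 2.3.** *Under the conditions of Theorem 2.2, for all $k\ge1$,*

$$\mathcal R^{(k)}_{n,N}(\mathscr S)\gtrsim\varepsilon_{0,n}+N^{-\gamma_0}+(nk^s)^{-\gamma_0}.$$

*Moreover, for any quota design with deterministic strata, whatever their number, every estimator satisfies $\sup_{f\in\mathscr S}\mathbb E[h^2(f,\hat f)]\gtrsim n^{-\gamma_0}$.*

The quotas used for Theorem 2.1 depend on $p,\alpha,\theta$. With a complete sample, adaptation to these parameters is free [Sar24]. For quota designs above the threshold, not knowing $\alpha$ amounts to replacing $n$ by $n/\log n$.

**Proposition 2.4.** *Fix $p$, $\theta<p/2$ and $\alpha_1<\alpha_2$ such that (2.1) and $\theta>\theta_*$ hold for all $\alpha\in[\alpha_1,\alpha_2]$. Let $R,M,n$ be large enough and $N\ge n$. There are a quota design and an estimator, not depending on $\alpha$, such that for all $\alpha\in[\alpha_1,\alpha_2]$,*

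$$\sup_{f\in\mathscr S}\mathbb E[h^2(f,\hat f)]\lesssim\Big(\frac{\log n}{n}\Big)^{\gamma_0/(1-\gamma_0)}+N^{-\gamma_0}.$$

*Conversely, for every quota design, there is $\alpha\in[\alpha_1,\alpha_2]$ for which every estimator satisfies the reverse inequality. Here the constants depend on $\alpha_1,\alpha_2$ instead of $\alpha$.*

We do not know whether sequential designs can avoid this logarithm.

## 3. Adding a shape constraint

Let $\mathscr{US}$ be the set of $f\in\mathscr S$ that are non-decreasing to the left of some unknown point and non-increasing to its right. When $\alpha>1$, the exponent found in [Sar24] for this class can be written

$$\gamma_1=\frac{as+2b}{s+3b}.$$

We set $\varepsilon_{1,n}=\varepsilon_{0,n}$ if $\theta\le\theta_*$, and

$$\varepsilon_{1,n}=n^{-\gamma_1/(3(1-\gamma_1))}\quad\text{if }\theta>\theta_*.$$

**Theorem 3.1.** *Assume (2.1) and $\alpha>1$. For all $2\le n\le N$, there are a quota design with $O(\log n)$ deterministic strata and an estimator such that*

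$$\sup_{f\in\mathscr{US}}\mathbb E[h^2(f,\hat f)]\lesssim\varepsilon_{1,n}+N^{-\gamma_1}.$$

The strata are periodic sets, so the mode does not have to be located beforehand. By Theorem 2.3, such a design brings no gain on $\mathscr S$. On $\mathscr{US}$, it is optimal among all designs.

**Theorem 3.2.** *Under the conditions of Theorem 2.2, and if $\alpha>1$,*

$$\mathcal R_{n,N}(\mathscr{US})\gtrsim\varepsilon_{1,n}+N^{-\gamma_1}.$$

The number of records needed to preserve the rate $N^{-\gamma_1}$ is thus of order $N^{\gamma_1/a}$ if $\theta<\theta_*$, and $N^{3(1-\gamma_1)}$ if $\theta>\theta_*$. These exponents are again less than one. For a long enough stream, unimodality improves the rate in $n$ only when $\theta>\theta_*$.

As an illustration, here are the rates for $\alpha=2$, $p=\infty$ and $\theta=1/2$, which allows Cauchy tails.

| Class | First $n$ observations | Best design, long stream | Records needed to match a complete sample of size $N$ |
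|---|---|---|---|
| $\mathscr S$ | $n^{-2/5}$ | $n^{-2/3}$ | $N^{3/5}$ |
| $\mathscr{US}$ | $n^{-7/10}$ | $n^{-7/9}$ | $N^{9/10}$ |

## 4. Proofs

### 4.1. Notation and elementary facts

To treat both classes together, we let $(\sigma,\gamma,\varepsilon_n)$ stand for $(0,\gamma_0,\varepsilon_{0,n})$ in the case of $\mathscr S$, and for $(2/3,\gamma_1,\varepsilon_{1,n})$ in the case of $\mathscr{US}$. Then

$$\gamma=a-\frac{b(a-\sigma)}{b+s(1-\sigma)}.$$

We put $\eta=b-sa$ and $L_*=n^{(a-\sigma)/(\eta+s)}$. Our assumptions give $b>0$, $a>\sigma$ and $2/p\le1+s$. Hence

$$\eta+s=1+(s-2/p)(1-a)\ge a,\qquad 1\le L_*\le n.$$

The sign of $\eta$ is that of $\theta-\theta_*$. A direct computation yields

$$(nL_*^s)^{-\gamma}=L_*^\eta n^{-a}=n^{-(1-\sigma)\gamma/(1-\gamma)}\lesssim\varepsilon_n, \tag{4.1}$$

and the last step is an equality when $\eta>0$.

For $L\ge1$ and $v>0$, let $G_L(v)=\min\{L^bv^a,\ L^{-s}(L^sv)^\sigma\}$. Since

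$$b+s(1-\sigma)-(2/p)(a-\sigma)=1+(1-\sigma)(s-2/p)\ge0,$$

we have

$$L^bv^a\le L^{-s}(L^sv)^\sigma\ \Longrightarrow\ v\le L^{-2/p}\ \Longrightarrow\ Lv\le L^bv^a. \tag{4.2}$$

Sums over $L$ run over the dyadic numbers $1,2,4,\dots$ By splitting the sum where the two terms of $G_L$ are equal, we get

$$\sum_LG_L(v)\lesssim v^\gamma. \tag{4.3}$$

A *cell* is an interval $[i,i+1)$ with $i\in\mathbb Z$. We rank the cells of positive mass by decreasing mass. By (2.2) with $j=0$, the cell of rank $r$ has mass $\lesssim r^{-1-s}$.

For the upper bounds, it is enough to construct designs whose quotas add up to $O(n)$, and to do so for $n\ge3$. Indeed, we may then replace $n$ by $\lfloor n/C\rfloor$, and the bounds are trivial for bounded $n$. It is also enough to estimate $\sqrt f$ by a function $\hat g\ge0$. The density $\hat f=\hat g^2/\|\hat g\|^2$, chosen arbitrarily if $\hat g=0$, satisfies $h^2(f,\hat f)\le2\|\hat g-\sqrt f\|^2$.

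### 4.2. Proof of Theorem 2.1

We use the following result of [Bir06], in the form given in Proposition 4.1 of [Sar24].

**Proposition 4.1.** *Consider a countable collection of finite-dimensional subspaces $V$ of $\mathbb L^2(\mathbb R)$, and weights $\Delta_V\ge1$ with $\sum_Ve^{-\Delta_V}\le1$. From $m\ge2$ independent observations with an arbitrary density $q$, one can build a density $\tilde q$ such that*

$$\mathbb E[h^2(q,\tilde q)]\le C\inf_V\Big\{\inf_{u\in V}\|\sqrt q-u\|^2+\frac{\dim V+\Delta_V}{m}\Big\},$$

*where $C$ is universal.*

We estimate $\sqrt f$ separately on intervals $I$, using one of two dictionaries $(e_\lambda)$. When $I$ is a cell, we take the non-zero restrictions to $I$ of the $\bar\phi_{0,l}$ and $\bar\psi_{j,l}$. On longer intervals, we take the Haar basis of $I$.

In both cases, the set $\Lambda_j$ of indices of level $j\geq0$ has $O(2^j)$ elements, the father functions being included in $\Lambda_0$. Moreover, $\|\sum x_\lambda e_\lambda\|^2\lesssim\sum x_\lambda^2$. Write $\sqrt f\,1_I=\sum c_\lambda e_\lambda$, where the $c_\lambda$ are the wavelet or Haar coefficients of $\sqrt f$, and put

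$$\Phi_I(v)=\inf_{J\ge0}\Big\{2^Jv+\sum_{j>J}\sum_{\lambda\in\Lambda_j}\min\{c_\lambda^2,(j-J)v\}\Big\}.$$

Level-dependent thresholds of this form appear in [DJ96]. The function $\Phi_I$ is concave and non-decreasing, and $\Phi_I(v)\ge v$. In particular, $\Phi_I(Cv)\le C\Phi_I(v)$ for $C\ge1$.

We need four lemmas, which are proved at the end of this subsection.

**Lemma 1.** *Consider a quota design with fixed strata and quotas $m_r\ge3$. Suppose that $I$ is contained in a stratum, and let*

$$v_I=\frac1N+\min_{r:\,A_r\supset I}\frac{P(A_r)}{m_r}.$$

*There is an estimator $\hat g_I\ge0$, vanishing outside $I$, such that*

$$\mathbb E\|\hat g_I-\sqrt f\,1_I\|^2\lesssim\min\{P(I),\Phi_I(v_I)\}.$$

*Its construction involves only the design and the dictionary.*

**Lemma 2.** *Let $f\in\mathscr S$.*

1. *For any set $\mathcal I$ of at most $3L$ cells, $\sum_{I\in\mathcal I}\Phi_I(v)\lesssim Lv+L^bv^a$.*
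2. *If $p=2$, for any finite set $\mathcal I$ of cells and positive numbers $w_I$ with sum $w$, $\sum_{I\in\mathcal I}\Phi_I(w_I)\lesssim w+w^a$.*
3. *If $f$ is monotone on $I$ and $\mu=|I|\sup_If$, then for the Haar dictionary, $\min\{P(I),\Phi_I(v)\}\lesssim\mu^{1/3}v^{2/3}$.*

The next lemma isolates the light cells from the heavy ones without knowing where they are. The device is that of the count-min sketch [CM05]. Sketches have been used to guide the sampling of network traffic in [KX06].

**Lemma 3.** *Let $f\in\mathscr S$ and $d=\lfloor1/\theta\rfloor+1$. Colour the cells independently and uniformly with $L$ colours, and do this $d$ times independently. Let $A^{(t)}(I)$ be the union of the cells having the colour of $I$ in the $t$-th colouring. If $I$ has rank at least $L$, then*

$$\mathbb E\min_{t\le d}P\big(A^{(t)}(I)\big)\lesssim L^{-1-s}.$$

We now divide the budget between scales. Given a dyadic number $K\le L_*$, let

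$$H=\sum_{L\le K}L^{\eta/(1+a)},\qquad n_L=\begin{cases}L+nL^{\eta/(1+a)}/H&\text{if }L<K,\\ n(K/L)^s&\text{if }L\ge K.\end{cases}$$

Then $\sum_Ln_L\lesssim n$, and $n_L\ge L$ for $L\le K$. We set

$$\bar v=\frac1N+\frac1{nK^s},\qquad v_L=\max\Big\{\bar v,\ \frac{L^{-s}}{n_L}\Big\}.$$

**Lemma 4.** *There is a set $\mathcal L$ of dyadic numbers, not depending on $f\in\mathscr S$, with the following property. For all disjoint sets $\mathcal I_L$ of at most $3L$ cells,*

$$\sum_{L\in\mathcal L}\sum_{I\in\mathcal I_L}\Phi_I(v_L)+\sum_{L\notin\mathcal L}L^{-s}(L^sv_L)^\sigma\lesssim\varepsilon_n+\bar v^{\gamma}.$$

We can now prove the theorem. Let $K$ be the largest dyadic number such that $K\le L_*$ and $1+2d(K-1)\le k$. Then $K\asymp\min\{L_*,k\}$.

At scale $L=1$, the only stratum is $\mathbb R$. At each scale $L=2,4,\dots,K$, the strata are the $dL$ colour classes of Lemma 3. A stratum of scale $L$ receives the quota $\lceil n_L/L\rceil+2$. There are $1+2d(K-1)\le k$ strata, and the quotas add up to $O(n)$.

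Apply Lemma 1 to every cell, conditionally on the colours, and let $\hat g=\sum_I\hat g_I$. Cells of zero mass contribute no error. Let $\mathcal I_L$ consist of the cells whose rank lies in $[L,2L)$. Their total mass is $\lesssim L^{-s}$. Lemma 3 at scale $\min\{L,K\}$ shows that $\mathbb E v_I\lesssim v_L$ for $I\in\mathcal I_L$. By Jensen's inequality,

$$\mathbb E\|\hat g-\sqrt f\|^2\lesssim\sum_L\min\Big\{L^{-s},\sum_{I\in\mathcal I_L}\Phi_I(v_L)\Big\}. \tag{4.4}$$

Lemma 4 with $\sigma=0$ bounds this by a multiple of $\varepsilon_n+N^{-\gamma}+(nK^s)^{-\gamma}$. The first claim follows from (4.1), and so does the second because $L_*\le n$. ∎

*Proof of Lemma 1.* Let $S_t(A)$ be the number of $i\le t$ such that $X_i\in A$. Write $S_t=S_t(I)$ and $F=P(I)$. Define

$$T=\max\{t\le N:\ S_t(A_r)<m_r\text{ for some }r\text{ with }A_r\supset I\}\ge1.$$

This time is observable, and all the $X_i\in I$ with $i\le T$ are recorded.

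For $J\ge0$ and a finite set $\Gamma$ of indices of levels $j(\lambda)>J$, let $V_{J,\Gamma}$ be spanned by the $e_\lambda$ such that $j(\lambda)\le J$ or $\lambda\in\Gamma$. We give it the weight $C'2^J+\sum_{\lambda\in\Gamma}(j(\lambda)-J)$. These weights are admissible for $C'$ large, because

$$\sum_\Gamma e^{-\sum_{\lambda\in\Gamma}(j(\lambda)-J)}\le\exp\Big(\sum_{j>J}|\Lambda_j|e^{-(j-J)}\Big)\le e^{C2^J}.$$

Apply Proposition 4.1 to the first $S_T$ observations in $I$, taking any fixed density for $\tilde q$ if $S_T\le1$. We put

$$\hat g_I=\sqrt{S_T/T}\,\sqrt{\tilde q}\,1_I.$$

The event $\{T=t\}$ is invariant under permutations of $X_1,\dots,X_t$. Thus, as in inverse binomial sampling [Hal45],

$$\mathbb E[S_T/T]=\sum_t\mathbb P(X_1\in I,\,T=t)=F.$$

The risk is therefore at most $2F$.

For the other bound, assume $F>0$. Condition on the set of indices $i$ such that $X_i\in I$, and on the values of the other observations. This fixes $T$ and $S_T$, and the observations in $I$ are then independent with density $q=f1_I/F$. We have

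$$\|\hat g_I-\sqrt f\,1_I\|^2\le2\big(\sqrt{S_T/T}-\sqrt F\big)^2+4Fh^2(q,\tilde q).$$

Let $v=F/\max\{S_T,1\}$. Taking $\Gamma=\{\lambda:\ j(\lambda)>J,\ c_\lambda^2>(j(\lambda)-J)v\}$ shows that the last term has conditional expectation $\lesssim\Phi_I(v)$.

Put $W_t=(\sqrt{S_t}-\sqrt{tF})^2$ and $Z=(1+W_T)/T$. The first term is at most $2Z$. Since $TF\le2S_T+2W_T$, we also have $v\le2Z$. By concavity, the risk is $\lesssim\Phi_I(\mathbb EZ)$, and it remains to prove that $\mathbb EZ\lesssim v_I$.

For every dyadic $u$,

$$\mathbb E\max_{u\le t<2u}W_t^2\lesssim1.$$

If $uF\le1$, this follows from $W_t\le|S_t-tF|$ and Doob's $\mathbb L^2$ inequality. If $uF>1$, it follows from $W_t\le(S_t-tF)^2/(uF)$ and Doob's $\mathbb L^4$ inequality. The Cauchy–Schwarz inequality now gives

$$\mathbb EZ\lesssim\sum_{u\text{ dyadic}}u^{-1}\,\mathbb P(T<2u)^{1/2}.$$

The terms with $2u\ge1/v_I$ contribute $\lesssim v_I$. For the others, $2u<N$, so that $T<2u$ forces $S_{2u}(A_r)\ge m_r$ for the index $r$ achieving the minimum in $v_I$. This event has probability at most

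$$\min\{1,(2euP(A_r)/m_r)^{m_r}\}\le(2euv_I)^3.$$

These terms thus contribute $\lesssim v_I^{3/2}\sum_{u<1/v_I}u^{1/2}\lesssim v_I$. ∎

*Proof of Lemma 2.* Each wavelet meets a bounded number of cells. For the first point, let $J\ge0$ be the smallest integer such that $2^{J(2\alpha+1)}v\ge L^{-2/p}$. Then $L2^Jv\le Lv+2L^bv^a$, so it suffices to bound the contribution of the levels $j>J$ by a multiple of $L2^Jv$.

If $p>2$, any $m$ coordinates of a sequence $x$ have a sum of squares $\lesssim m^{1-2/p}\|x\|_{p,\infty}^2$. We use this with $m\lesssim L2^j$, or the $\ell^2$ bound if $p=2$. The contribution is

$$\lesssim\sum_{j>J}L^{1-2/p}2^{-2j\alpha}\lesssim L2^Jv.$$

If $p<2$, we use $\sum_l\min\{x_l^2,t\}\lesssim\|x\|_{p,\infty}^pt^{1-p/2}$. The contribution is

$$\lesssim\sum_{j>J}2^{-jp(\alpha+1/2-1/p)}((j-J)v)^{1-p/2}\lesssim2^Jv\,\big(2^{J(2\alpha+1)}v\big)^{-p/2}\le L2^Jv.$$

For the second point, a common value of $J$ gives the bound $2^Jw+C2^{-2J\alpha}$, which we minimize over $J$.

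For the third point, the Haar coefficient attached to an interval $I'$ is at most $|I'|^{1/2}$ times the oscillation of $\sqrt f$ on $I'$. Monotonicity then yields $\sum_{\lambda\in\Lambda_j}|c_\lambda|\le(\mu2^{-j})^{1/2}$ for $j\ge1$. As $\min\{c^2,t\}\le|c|\sqrt t$,

$$\Phi_I(v)\lesssim\inf_{J\ge0}\big\{2^Jv+\sqrt{\mu v}\,2^{-J/2}\big\}\lesssim v+\mu^{1/3}v^{2/3}.$$

We conclude with $P(I)\le\mu$ and $\min\{\mu,v\}\le\mu^{1/3}v^{2/3}$. ∎

*Proof of Lemma 3.* Fix $x\ge1$ and one colouring. With probability at least $1-1/x$, no cell of rank less than $L/x$ has the colour of $I$. The cells of rank at least $L/x$ have total mass $\lesssim(L/x)^{-s}$. Those among them that differ from $I$ and share its colour therefore have expected mass $\lesssim x^sL^{-1-s}$. Since $P(I)\lesssim L^{-1-s}$, Markov's inequality gives

$$\mathbb P\big(P(A^{(t)}(I))>Cx^{1/\theta}L^{-1-s}\big)\le2/x.$$

For the minimum over $t\le d$, the bound becomes $(2/x)^d$. It remains to integrate, using $d\theta>1$. ∎

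*Proof of Lemma 4.* Let $\mathcal L$ be the set of $L$ such that $v_L>\bar v$ or $L^b\bar v^a\le L^{-s}(L^s\bar v)^\sigma$. By Lemma 2 and (4.2), each $L$ with $v_L=\bar v$ contributes $\lesssim G_L(\bar v)$. These contributions add up to $O(\bar v^\gamma)$ by (4.3).

If $v_L>\bar v$, then $L<K$ and $v_L=L^{-s}/n_L\le L^{-1-s}\le L^{-2/p}$. By Lemma 2 and (4.2) again, these scales contribute

$$\lesssim\sum_{L<K}L^\eta n_L^{-a}\le n^{-a}H^{1+a}.$$

Now $H\lesssim1$ if $\eta<0$, $H\lesssim\log n$ if $\eta=0$, and $H^{1+a}\lesssim L_*^\eta$ if $\eta>0$. This proves the lemma unless $\eta=0$ and $p=2$. In that case $s=1$, and we apply the second point of Lemma 2 to all these scales at once, with $w\le3\sum_{L<K}1/n_L\le3H^2/n$. ∎

### 4.3. Proofs of Theorems 2.2 and 3.2

In the lower bounds, the implicit constants do not depend on $R,M$. We start with a version of Assouad's lemma. Bounding divergences by the expected sampling effort is a standard idea in adaptive sensing, see [ACD13]. Here we must also account for the information carried by the blanks.

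Let $g\ge0$ satisfy $\int_{-1}^0g^2\ge c_0$ and $\int g^2\le1/c_0$. Consider finitely many disjoint intervals $\Omega_\lambda\subset[1,\infty)$, and functions $u_\lambda$ such that $|u_\lambda|\le\delta_\lambda\, g\,1_{\Omega_\lambda}$ with $\delta_\lambda\le1/2$. For a binary vector $\omega$, put

$$g_\omega=g+\sum_\lambda\omega_\lambda u_\lambda,\qquad f_\omega=g_\omega^2/\|g_\omega\|^2.$$

We write $\bar{\mathbb E}$ for the expectation when $\omega$ is uniformly distributed and the data have density $f_\omega$.

**Lemma 5.** *Fix a design and a value of $\xi$, and let*

$$Q_\lambda=\bar{\mathbb E}[\text{number of records in }\Omega_\lambda]+n\int_{\Omega_\lambda}g^2.$$

*There is $c_1>0$, depending only on $c_0$, such that every estimator satisfies*

$$\bar{\mathbb E}[h^2(f_\omega,\hat f)]\ge c_1\sum_\lambda\|u_\lambda\|^2\,1_{\{\delta_\lambda^2Q_\lambda\le c_1\}}.$$

The lemma is proved below. Our priors never depend on the value of $\xi$, so the resulting bounds can be integrated with respect to $\xi$.

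**Membership in the class.** We use two observations.

(A) If $g$ is smooth and $|g^{(\tau)}|\le x_i$ on $[i,i+1]$ for all $i$, Taylor's formula and the vanishing moments of $\psi$ give $\|\beta_{j,\cdot}(g)\|_p\lesssim\|x\|_p2^{-j(\tau+1/2-1/p)}$.

(B) If $f\le y_i$ on $[i,i+1]$ for all $i$, with $\|y\|_{\theta,\infty}\lesssim1$, then the tail condition holds with $M\lesssim1$. Indeed,

$$|\{l:F_{j,l}(f)\ge t\}|\lesssim2^j|\{i:y_i\ge2^jt\}|\lesssim2^{j(1-\theta)}t^{-\theta}.$$

**The perturbations.** Consider $\nu\ge1$ and an integer $L$ such that

$$1\le L\le\nu^{(a-\sigma)/(\eta+s)}. \tag{4.5}$$

Then $\nu L^{s-2/p}\ge\nu/L\ge1$. Let $j\ge0$ be the largest integer such that $2^{j(2\alpha+1)}\le\nu L^{s-2/p}$, and let $D=L2^j$. We have

$$D\asymp L^{\eta+s}\nu^{1-a},\qquad D\le\nu^{1-\sigma}.$$

Take $L$ cells of $[1,\infty)$ on which $g\asymp L^{-(1+s)/2}$, and cut each of them into $2^j$ equal intervals $\Omega_\lambda$. For some $j_0$ depending only on the basis, each $\Omega_\lambda$ contains the support of a wavelet $\bar\psi_{j+j_0,l}$. We set

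$$u_\lambda=c\,(\nu L^s)^{-1/2}\,\bar\psi_{j+j_0,l},$$

and call this family an *$(L,\nu)$-pattern*. The small constant $c\in(0,1)$ is chosen last, as none of our bounds on the $Q_\lambda$ depends on it. A pattern has the following properties.

- (P1) $D\|u_\lambda\|^2\asymp c^2L^\eta\nu^{-a}$.
- (P2) We may take $\delta_\lambda^2\asymp c^2D/\nu$. In particular, $\delta_\lambda\le1/2$ for $c$ small.
- (P3) Its coefficients have $\ell^p$ quasi-norm $c(\nu L^s)^{-1/2}D^{1/p}\le2^{-j(\alpha+1/2-1/p)}$.
- (P4) The Lipschitz constant of $u_\lambda$ is $\lesssim cL^{-(s+3)/2}(D^3/\nu)^{1/2}$. It is thus $\lesssim cL^{-(s+3)/2}$ when $\sigma=2/3$.

If the $Q_\lambda$ of a pattern add up to $O(\nu)$, at least half of them are $O(\nu/D)$. By (P1) and (P2), for $c$ small,

$$\sum_{\lambda\in\text{pattern}}Q_\lambda\lesssim\nu\quad\Longrightarrow\quad\text{the pattern contributes}\gtrsim L^\eta\nu^{-a}\text{ in Lemma 5.} \tag{4.6}$$

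Finally, for any real $N'\ge1$, the choice

$$L=\big\lfloor N'^{\,(a-\sigma)/(b+s(1-\sigma))}\big\rfloor,\qquad\nu=N'L^{-s} \tag{4.7}$$

satisfies (4.5), and gives $L^\eta\nu^{-a}=L^bN'^{-a}\asymp N'^{-\gamma}$.

**The background.** Let $\zeta$ be a smooth even function, non-increasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. We take

$$g(x)=(1+x^2)^{-(1+s)/4}\,\zeta\big(x/(2N)\big), \tag{4.8}$$

and place each $(L,\nu)$-pattern on $[L,2L)$. We shall always have $L\le\nu\le N$.

Uniformly in $N$, $|g^{(\tau)}(x)|\lesssim(1+|x|)^{-(1+s)/2-\tau}$ and $f_\omega(x)\lesssim(1+|x|)^{-1/\theta}$. Since $p(1+s)/2\ge1$, (A), (B) and (P3) show that, with a single pattern, $f_\omega\in\mathscr S$ for $R,M$ large enough. Moreover, $-g'\asymp L^{-(s+3)/2}$ on $[L,2L]$. When $\sigma=2/3$ and $c$ is small, (P4) therefore makes $f_\omega$ unimodal.

**The term $N^{-\gamma}$.** Use (4.7) with $N'=N$. The expected number of records in $[L,2L)$ is at most the expected number of observations there. Hence $\sum Q_\lambda\lesssim NL^{-s}=\nu$, and (4.6) applies.

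**The term $\varepsilon_n$ when $\eta\ne0$.** We always have $\sum Q_\lambda\lesssim n$. Take $\nu=n$. The choice $L=1$ gives the lower bound $n^{-a}$, and $L=\lfloor L_*\rfloor$ gives $L_*^\eta n^{-a}$. We conclude by (4.1). The bound $n^{-a}$ holds for every $\eta$, and for it we may replace $2N$ by $2$ in (4.8). The densities are then supported in $[-4,4]$, as claimed in Section 2.3.

**The term $\varepsilon_n$ when $\eta=0$.** In view of the bound $n^{-a}$, we may assume that $n$ is large. Let $m=\lfloor\frac12\log_2L_*\rfloor\asymp\log n$ and $\nu=n/m\ge\sqrt n$. We use the $m$ patterns with $L=1,2,\dots,2^{m-1}$ simultaneously. They satisfy (4.5) and have disjoint supports, so only the smoothness condition has to be checked again. Since $\sum Q_\lambda\lesssim n$, at least half of them satisfy the hypothesis of (4.6).

Suppose that $p\ne2$. Then $s\ne2/p$, because $s=2/p$ would give $\eta=1-2/p$. Each level $j$ is thus used by a bounded number of patterns, and (P3) still ensures the smoothness condition. The risk is $\gtrsim m\nu^{-a}\asymp n^{-a}(\log n)^{1+a}$.

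Suppose that $p=2$, so that $s=1$. For all the patterns, we now take the largest $j\geq0$ such that $2^{j(2\alpha+1)}\le\nu/m$. This does not increase $D$, so (P2) and (P4) remain valid. The squares of all the coefficients add up to $c^2m2^j/\nu\le2^{-2j\alpha}$, which ensures the smoothness condition. Each pattern has $\sum\|u_\lambda\|^2\asymp c^22^j/\nu$. The argument leading to (4.6) then gives a risk

$$\gtrsim m2^j/\nu\asymp(m/\nu)^a\asymp n^{-a}(\log n)^{2a}.\qquad∎$$

*Proof of Lemma 5.* The constants here depend only on $c_0$. We have $\|g_\omega\|\asymp1$ and $f_\omega\asymp g^2$. All the $g_\omega$ agree on $[-1,0]$, so that

$$\big|\,\|g_\omega\|^{-1}-\|g_{\omega'}\|^{-1}\big|\lesssim h(f_\omega,f_{\omega'}).$$

It follows that $\|g_\omega-g_{\omega'}\|\lesssim h(f_\omega,f_{\omega'})$. If $f_{\hat\omega}$ is the element of the family closest to $\hat f$, then

$$h^2(f_\omega,\hat f)\gtrsim\sum_\lambda\|u_\lambda\|^2\,1_{\{\hat\omega_\lambda\ne\omega_\lambda\}}.$$

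Let $\omega,\omega'$ differ only at $\lambda$. Write $P,P'$ for the corresponding laws of $X_1$, and $\mu=\int_{\Omega_\lambda}g^2$. Since $\big|\|g_\omega\|^2-\|g_{\omega'}\|^2\big|\lesssim\delta_\lambda\mu$ and $\mu\lesssim1$,

$$\varrho:=\frac{(f_\omega-f_{\omega'})^2}{f_{\omega'}}\lesssim\delta_\lambda^2\,(1_{\Omega_\lambda}+\mu)\,f_\omega,$$

with $\varrho=0$ where $g=0$.

Condition on the past and write $B=B_i$. If $P'(B)\le1/2$, the $\chi^2$ divergence between the two laws of $Y_i$ is

$$\int_B\varrho+\frac{(P(B)-P'(B))^2}{1-P'(B)}\le2\int_B\varrho,$$

by the Cauchy–Schwarz inequality. If $P'(B)>1/2$, then $P(B)\gtrsim1$, and the divergence is at most $\int\varrho\lesssim\delta_\lambda^2\mu$ because $Y_i$ is a function of $X_i$. In both cases, it is

$$\lesssim\delta_\lambda^2\big[P(B\cap\Omega_\lambda)+\mu P(B)\big].$$

By the chain rule, the Kullback–Leibler divergence between the two laws of $(Y_1,\dots,Y_N)$ is

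$$\lesssim\delta_\lambda^2\big(\mathbb E_\omega[\text{number of records in }\Omega_\lambda]+n\mu\big).$$

By Pinsker's and Jensen's inequalities, their total variation distance, averaged over $\omega$, is $\lesssim(\delta_\lambda^2Q_\lambda)^{1/2}$. It is at most $1/2$ if $\delta_\lambda^2Q_\lambda\le c_1$ with $c_1$ small. In that case, $\hat\omega_\lambda\ne\omega_\lambda$ with probability at least $1/4$. ∎

### 4.4. Proof of Theorem 2.3

The openness of $A_r$ at time $t$ is independent of $X_t$. Hence $P(A_r)\sum_t\mathbb P(A_r\text{ is open at time }t)\le m_r$. For a fixed value of $\xi$ and any Borel set $E$, we deduce

$$\mathbb E[\text{number of records in }E]\le\sum_rm_r\frac{P(A_r\cap E)}{P(A_r)}. \tag{4.9}$$

Here and below, a ratio with zero numerator is zero.

**Random strata.** Take $\sigma=0$, and let $(L,\nu)$ be given by (4.7) with $N'=nk^s$. If $L<8k$, then $n^a\lesssim k^{\eta+s}$, that is, $k\gtrsim L_*$. The result then follows from (4.1) and Theorem 2.2. We therefore assume $L\ge8k$.

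Let $I_i=[5i,5i+1)$, and let $\mathcal B$ be a uniformly distributed subset of $\{1,\dots,L\}$ of size $4k$. Define

$$g=\zeta+k^{-(1+s)/2}\sum_{i\in\mathcal B}\zeta(\cdot-5i)+L^{-(1+s)/2}\sum_{i\in\{1,\dots,L\}\setminus\mathcal B}\zeta(\cdot-5i). \tag{4.10}$$

We use an $(L,\nu)$-pattern on $I_1,\dots,I_L$, from which we delete the perturbations located in the cells $I_i$, $i\in\mathcal B$. At least $D/2$ perturbations remain. We have $\int g^2\lesssim1$. Since $p(1+s)/2\ge1$ and $\theta(1+s)=1$, (A), (B) and (P3) show that $f_\omega\in\mathscr S$ for $R,M$ large enough.

Fix $\xi$, and let $\ell_r(i)$ be the Lebesgue measure of $A_r\cap I_i$. By (4.9), for all $\omega$ and $i\notin\mathcal B$,

$$\mathbb E_\omega[\text{number of records in }I_i]\lesssim\Big(\frac kL\Big)^{1+s}\sum_rm_r\frac{\ell_r(i)}{\sum_{l\in\mathcal B}\ell_r(l)}. \tag{4.11}$$

Draw $\lambda$ uniformly among the remaining perturbations, and let $I_i$ be its cell. Given $\mathcal B'=\mathcal B\cup\{i\}$, the index $i$ is uniform on $\mathcal B'$. Let $\mathcal E$ be the event that $\ell_r(i)\le\max_{l\in\mathcal B}\ell_r(l)$ for all $r$. Each stratum rules out at most one of the $4k+1$ possible values of $i$, so that $\mathbb P(\mathcal E)\ge3/4$.

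On $\mathcal E$, the last ratio in (4.11) is at most $2\ell_r(i)/\sum_{l\in\mathcal B'}\ell_r(l)$. The conditional mean of this quantity given $\mathcal B'$ is at most $2/(4k+1)$. Since $n\int_{I_i}g^2=nL^{-1-s}$, we obtain

$$\mathbb E[Q_\lambda1_{\mathcal E}]\lesssim2^{-j}nk^sL^{-1-s}=\nu/D.$$

Thus $Q_\lambda\lesssim\nu/D$ with probability at least $1/2$. We apply Lemma 5 for each $\mathcal B$ and average over $\mathcal B$. By (P1) and (P2), the Bayes risk is $\gtrsim L^\eta\nu^{-a}\asymp(nk^s)^{-\gamma_0}$. The other two terms come from Theorem 2.2.

**Deterministic strata.** Use (4.7) with $N'=n$. There are finitely many strata, so we can extract an infinite increasing sequence of positive integers along which every $\ell_r$ is monotone. Keep its first $L+2$ terms, and let $\mathcal B$ consist of the first and the last of them.

Define $g$ as in (4.10), with coefficient $1$ for the two indices in $\mathcal B$ and $L^{-(1+s)/2}$ for the $L$ others. Put an $(L,\nu)$-pattern on the cells of these $L$ indices. As before, $f_\omega\in\mathscr S$. Each of these indices satisfies $\ell_r(i)\le\max_{l\in\mathcal B}\ell_r(l)$ for all $r$. By (4.9), each of the $L$ cells receives $\lesssim nL^{-1-s}$ records on average. Hence $\sum Q_\lambda\lesssim\nu$, and (4.6) gives the bound $n^{-\gamma_0}$. ∎

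### 4.5. Proof of Proposition 2.4

Here $\sigma=0$. The quantities $a$, $b$ and $\eta$ are bounded away from zero on $[\alpha_1,\alpha_2]$, so the constants in the estimates we use are uniform in $\alpha$. Put $\nu=n/\log n$.

For the upper bound, take the design of Section 4.2 with $K$ the largest dyadic number not exceeding $n$, and with $n_L=L+\nu$ for all $L\le K$. The quotas add up to $O(n)$. Neither the design nor the estimator depends on $\alpha$.

In (4.4), we may now take $v_L=1/N+L^{-s}/\nu$ for $L\le K$, and bound the other terms by $L^{-s}$. Lemma 2, (4.2) and the subadditivity of $G_L$ show that the risk is

$$\lesssim\sum_LG_L(1/N)+\sum_L\min\{L^{-s},L^\eta\nu^{-a}\}+n^{-s}\lesssim N^{-\gamma_0}+\nu^{-as/(\eta+s)}.$$

The last exponent $as/(\eta+s)$ equals $\gamma_0/(1-\gamma_0)$.

For the lower bound, take $g$ as in (4.8). It does not depend on $\alpha$. Define

$$q_L=\sum_rm_r\frac{\int_{A_r\cap[L,2L)}g^2}{\int_{A_r}g^2},\qquad\text{so that}\quad\sum_Lq_L\le n.$$

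Since $\theta<p/2$, the function

$$\kappa(\alpha)=\frac a{\eta+s}=\frac{2\alpha}{2\alpha+1+s-2/p}$$

is continuous and strictly increasing. There are thus $\gtrsim\log n$ dyadic numbers between $\nu^{\kappa(\alpha_1)}$ and $\nu^{\kappa(\alpha_2)}$. One of them, $L$, satisfies $\mathbb Eq_L\lesssim\nu$, the expectation being over $\xi$.

Choose $\alpha$ such that $L=\nu^{\kappa(\alpha)}$, and put an $(L,\nu)$-pattern on $[L,2L)$. By (4.9), $\sum Q_\lambda\lesssim q_L+nL^{-s}$. This is $\lesssim\nu$ with probability at least $1/2$ over $\xi$. By (4.6), the risk is $\gtrsim L^\eta\nu^{-a}=\nu^{-\gamma_0/(1-\gamma_0)}$. The term $N^{-\gamma_0}$ comes from Theorem 2.2. ∎

### 4.6. Proof of Theorem 3.1

Here $\sigma=2/3$. Let $K$ be the largest dyadic number not exceeding $L_*$, and define $n_L,\bar v,v_L,\mathcal L$ as in Section 4.2. Let $\bar L$ be the smallest dyadic number such that $\bar L\ge n^{1/s}$.

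The first stratum is $\mathbb R$, with quota $n$. For each dyadic $L\le\bar L$, we add the five strata

$$A_{L,t}=\bigcup_{i\equiv t\ (\mathrm{mod}\ 5)}[iL,(i+1)L),\qquad t=0,\dots,4,$$

each with quota $\lceil n_L\rceil+2$. There are $O(\log n)$ strata, and the quotas add up to $O(n)$.

Let $f\in\mathscr{US}$ have a mode at $x_0$. If $|x-x_0|\ge4$, at least $|x-x_0|/2$ cells lie between $x_0$ and $x$, and each has mass at least $f(x)$. Hence

$$f(x)\lesssim|x-x_0|^{-1-s}\qquad\text{for }|x-x_0|\ge4. \tag{4.12}$$

There is thus a constant $C_0\ge4$ such that $\mathbb P(|X_1-x_0|>C_0-1)\le1/4$. The observations $X_1,\dots,X_n$ are all recorded. Let $\hat z$ be the integer part of their median. By Hoeffding's inequality, $|\hat z-x_0|\le C_0$ with probability at least $1-e^{-n/8}$.

We shall define an estimator $\hat f_z$ for each integer $z$, and set $\hat f=\hat f_{\hat z}$. Then

$$\mathbb E[h^2(f,\hat f)]\le e^{-n/8}+\sum_{z:\,|z-x_0|\le C_0}\mathbb E[h^2(f,\hat f_z)].$$

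It therefore suffices to bound the risk of $\hat f_z$ for a fixed $z$ such that $|z-x_0|\le C_0$.

Let $i_L=\lfloor z/L\rfloor$ and $U_L=[(i_L-1)L,(i_L+2)L)$. This interval contains $[z-L,z+L]$. Let $L_1$ be the smallest dyadic number such that $L_1\ge2C_0$. For $L\ge L_1$, the complement of $U_L$ is at distance at least $L/2$ from $x_0$. By (4.12), it has mass $\lesssim L^{-s}$, and $f\lesssim L^{-1-s}$ on it. We estimate $\sqrt f$ on three kinds of regions.

**The centre.** The interval $U_{L_1}$ consists of a bounded number of cells, to which we apply Lemma 1. The stratum $\mathbb R$ gives $v_I\le2/n$. By Lemma 2, the error is $\lesssim n^{-a}$.

**The intermediate scales.** For $L_1\le L\le\bar L$, the set $U_{2L}\setminus U_L$ consists of three intervals $[iL,(i+1)L)$ with $|i-i_L|\in\{2,3\}$. For these indices, $i-i_L$ is not congruent to $-1$, $0$ or $1$ modulo $5$. Each of the three intervals thus lies in a stratum $A_{L,t}$ that does not meet $U_L$, and therefore has mass $\lesssim L^{-s}$. Consequently, $v_I\lesssim v_L$ for these intervals and for the cells they contain.

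If $L\in\mathcal L$, we apply Lemma 1 to each of these $3L$ cells. The error is $\lesssim\sum_I\Phi_I(v_L)$.

If $L\notin\mathcal L$, we apply Lemma 1 to the three intervals, with the Haar dictionary. The density is monotone on each of them. By the third point of Lemma 2, the error is $\lesssim L^{-s/3}v_L^{2/3}=L^{-s}(L^sv_L)^\sigma$.

By Lemma 4 and (4.1), the total error over these scales is

$$\lesssim\varepsilon_n+\bar v^\gamma\lesssim\varepsilon_n+N^{-\gamma}.$$

**The far tails.** Outside $U_{L_1}\cup U_{2\bar L}$, we estimate $\sqrt f$ by zero. The error is $\lesssim\bar L^{-s}\le1/n$.

We obtain $\hat f_z$ by normalizing as in Section 4.1, and the theorem follows by adding the three bounds. ∎
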